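# The Price of Layering in Network Utility Maximization With Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much utility can be lost by organizing dynamic resource allocation as a hierarchy. We consider $N$ users who share $m$ links through an arbitrary routing matrix, communicate with arbitrary metric delays, and must respect the capacities at all times. The utilities have curvature between $1$ and $\kappa$, there are no individual rate limits, and the optimum saturates all links and drifts at most diffusively in every direction. A protocol is layered if information passes between two users no faster than the diameter of their smallest common cluster. We show that every such network has a hierarchy on which a simple multi-layer algorithm has worst-case regret within a factor $O(\kappa^3(\log m+\log\log N))$ of that of any protocol, layered or not, with unlimited communication and computation. For fixed $\kappa$, this factor is best possible. In particular, the worst-case price of layering for a single resource is $\Theta(\log\log N)$. The main step is a clustering theorem that bounds the ranks of nested clusters by local leverage scores of the routing matrix.**

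***Index Terms*— Distributed computation, hierarchical decomposition, network resource allocation, performance limits.**

## I. Introduction

This paper asks whether a hierarchy is a good way to share resources when demands change while messages are still in transit. The question comes from the multi-layer network utility maximization (ML-NUM) framework of Karakoç, Scaglione, Nedić, and Reisslein [1]. There, each cluster of users receives a quota and divides it among its sub-clusters, so that small clusters can react before the central controller has heard of a change. For one resource and a given tree, [1] derives tracking bounds and a latency gain over the two-layer architecture. It names multiple resources and meshed networks as directions for further work.

A gain over two layers does not show that layering is close to the best design. Every hierarchy has boundaries, and two neighbors on opposite sides of a boundary must wait for a distant coordinator before they can trade. A peer-to-peer protocol has no such boundaries. To judge the architecture, one has to choose the best hierarchy for the network and compare it with everything that the physical delays permit. We call the resulting ratio of utility losses the *price of layering*.

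Decompositions of NUM originate in [2], [3], and the choice among them is a central theme of [4], [5]. Recent hierarchical methods include an ADMM with linear convergence on a given tree [6] and a regional architecture for online traffic engineering [7]. Delay-tolerant peer-to-peer methods that remain feasible at all times appear in [8]. These works analyze particular algorithms.

Limits that hold for all algorithms belong to team theory [9] and decentralized control. Lamperski and Lessard [10] solve linear-quadratic problems with delays by grouping disturbances according to the agents that know them, an idea that we use in Theorem 2. Madjidian, Mirkin, and Rantzer [11] find the optimal controller under one hard averaging constraint and a uniform communication restriction, such as a common delay. The trade-off between the reach and the freshness of information is studied in [12], and in [13] for unconstrained actions. To our knowledge, the loss of the best hierarchy relative to all feasible protocols has not previously been determined for general networks.

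Our construction draws on the approximation of metrics by random hierarchies [14]–[17]. Once our problem is reduced to clustering, those methods give a factor $O(\log N)$. That factor cannot be improved if all distances are to be preserved [14]. A user, however, need not be clustered with all of its neighbors. It only needs enough partners with suitable routes, and this makes an exponentially smaller factor possible when $m$ is small.

### A. Contributions

All results are for the model and the assumptions **a.1**–**a.3** of Sec. II. First, we give an always-feasible multi-layer algorithm for any routing matrix and bound its regret by a rank functional of the hierarchy (Sec. III). Second, we compute the least regret of any protocol in one admissible environment, in terms of leverage scores over delay balls (Sec. IV-A). Third, we prove that every network has a hierarchy for which these two quantities are within a factor $O(\log m+\log\log N)$ (Sec. IV-B and the Appendix). This is the main technical contribution, and the factor depends on neither the geometry nor the range of the delays. Finally, two examples show that both terms are necessary (Sec. V). Theorem 4 states the combined result.

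## II. Problem Formulation

Let $V=\{1,\dots,N\}$ be the set of users. The routing matrix $\mathbf A\in\{0,1\}^{m\times N}$ has rank $m<N$ and nonzero columns $\mathbf a_j$. In slot $t=1,\dots,T$, the optimal allocation $\mathbf x^*(t)$ solves

$$\max_{\mathbf x\in\mathbb R^N}\ \sum_{j\in V}U_j(x_j,t)\quad\text{s.t.}\quad \mathbf A\mathbf x\le \mathbf c. \tag{1}$$

The single resource constraint of [1] is the case $m=1$. The system starts from a commonly known allocation $\mathbf x^\circ$ with $\mathbf A\mathbf x^\circ=\mathbf c$, and we set $\mathbf x^*(t)=\mathbf x^\circ$ for $t\le0$.

Fix $\kappa\ge1$ and $\sigma>0$. An *environment* is an exogenous random sequence of utilities with the following properties.

**a.1)** Each $U_j(\cdot,t)$ is twice differentiable on $\mathbb R$, with $1\le-\ddot U_j\le\kappa$.

**a.2)** All links are bottlenecks: $\mathbf A\mathbf x^*(t)=\mathbf c$.

**a.3)** For every unit vector $\mathbf u$ and all $t,t'$, we have $\mathbb E\langle\mathbf u,\mathbf x^*(t)-\mathbf x^*(t')\rangle^2\le\sigma^2|t-t'|$.

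Assumption **a.3** is a mean-square counterpart of the $H$-stability condition in [1]. It allows correlations across users and over time. Unlike [1], we impose no individual intervals on the $x_j$.

Delays are given by an integer-valued metric $d$ on $V$. We write $B(j,\tau)=\{i:d(i,j)\le\tau\}$ and assume $T\ge2\operatorname{diam}V$. A *protocol for $d$* produces allocations with $\mathbf A\mathbf x(t)\le\mathbf c$, where $x_i(t)$ depends only on the functions $U_j(\cdot,t')$ with $t'\le t-d(i,j)$ and on independent shared randomness. Its *regret* is

$$\mathrm{Reg}=\frac1T\sum_{t=1}^T\sum_{j\in V}\mathbb E\big[U_j(x_j^*(t),t)-U_j(x_j(t),t)\big].$$

A *hierarchy* $\mathcal H$ is a sequence of successively coarser partitions $\mathcal P_0,\dots,\mathcal P_L$ of $V$, from the singletons to $\{V\}$. Let $d_{\mathcal H}(i,j)$ be the diameter of the smallest cluster containing $i$ and $j$. This is an ultrametric with $d_{\mathcal H}\ge d$, and it gives $V$ the same diameter as $d$ does.

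A protocol is *layered* if it is a protocol for some $d_{\mathcal H}$. This models decompositions in which sub-clusters interact only through their common coordinator, whose decisions take effect after a round trip across its cluster. The number of layers and the update rules are unrestricted.

Let $\mathrm{Reg}^*$ be the infimum, over all protocols for $d$, of the worst-case regret over environments. Let $\mathrm{Reg}^{\rm lay}$ be the same infimum over layered protocols. The price of layering is

$$\mathrm{PoL}=\mathrm{Reg}^{\rm lay}/\mathrm{Reg}^*\ge1.$$

We use the following notation. For $S\subseteq V$, let $\mathbf G_S=\sum_{j\in S}\mathbf a_j\mathbf a_j^\top$ and $\operatorname{rk}S=\operatorname{rank}\mathbf G_S$. With $^+$ denoting the pseudoinverse, the *leverage score* of $j\in S$ is

$$\omega_j(S)=\mathbf a_j^\top\mathbf G_S^+\mathbf a_j=\min\{\|\mathbf z\|^2:\ \mathbf A\mathbf z=\mathbf a_j,\ \operatorname{supp}\mathbf z\subseteq S\}. \tag{2}$$

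It is nonincreasing in $S$, and $\sum_{j\in S}\omega_j(S)=\operatorname{rk}S$. Put $q_j(S)=\omega_j(S)-\omega_j(V)\ge0$. For a partition $\mathcal P$, with $\mathcal P(j)$ the cluster of $j$, define the nonnegative integer

$$\chi(\mathcal P)=\sum_{S\in\mathcal P}\operatorname{rk}S-m=\sum_jq_j(\mathcal P(j)). \tag{3}$$

It is the number of independent quota variables among the clusters. Its analogue for overlapping balls, and the integral of that analogue, are

$$Q(\tau)=\sum_jq_j(B(j,\tau)),\qquad \Phi(d)=\int_0^\infty Q(\tau)\,d\tau=\sum_{\tau=0}^\infty Q(\tau). \tag{4}$$

Let $\boldsymbol\Pi_S$ be the orthogonal projector onto the vectors in $\ker\mathbf A$ that are supported on $S$. For $j\in S$, its $j$th diagonal entry is $1-\omega_j(S)$. We write $\boldsymbol\Pi=\boldsymbol\Pi_V$ and $\boldsymbol\Pi_{\mathcal P}=\sum_{S\in\mathcal P}\boldsymbol\Pi_S$. The latter has rank $N-m-\chi(\mathcal P)$. Finally,

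$$\Lambda=\ln(2m)+\ln\ln(4N),$$

and $C$ denotes an absolute constant that may change between occurrences.

## III. Distributed Algorithm and Its Tracking Error

### A. Gradient Iterations With Several Delays

Let user $j$ form the *bid*

$$b_j(t)=x_j(t)-x_j^\circ+\kappa^{-1}\dot U_j(x_j(t),t), \tag{5}$$

with $b_j(t)=0$ for $t\le0$. Consider iterations

$$\mathbf x(t)=\mathbf x^\circ+\sum_\ell\mathbf H_\ell\,\mathbf b(t-\rho_\ell), \tag{6}$$

where the $\rho_\ell\ge1$ are integers, $\mathbf A\mathbf H_\ell=\mathbf 0$, $\mathbf H_\ell\mathbf A^\top=\mathbf 0$, and $\sum_\ell\mathbf H_\ell=\boldsymbol\Pi$. Then $\mathbf A\mathbf x(t)=\mathbf c$ always. If $(\mathbf H_\ell)_{ij}=0$ whenever $d(i,j)>\rho_\ell$, then (6) is a protocol for $d$, by induction and the triangle inequality.

For sequences vanishing at $t\le0$, write $\|\mathbf v\|_T^2=\sum_{t=1}^T\|\mathbf v(t)\|^2$. The *gain* of (6) is the norm of the operator $\mathbf v\mapsto\sum_\ell\mathbf H_\ell\mathbf v(\cdot-\rho_\ell)$. If the $\mathbf H_\ell$ are mutually orthogonal projectors, the gain is at most $1$ by the Pythagorean theorem. The next lemma is a small-gain argument [18].

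**Lemma 1:** Let **a.1**–**a.2** hold, and let the gain be at most $\gamma$, where $\gamma(1-1/\kappa)<1$. With $\boldsymbol\eta(t)=\sum_\ell\mathbf H_\ell(\mathbf x^*(t-\rho_\ell)-\mathbf x^*(t))$,

$$\mathrm{Reg}\le\frac{\kappa\,\mathbb E\|\boldsymbol\eta\|_T^2}{2T\,(1-\gamma(1-1/\kappa))^2}. \tag{7}$$

*Proof:* Let $\mathbf e=\mathbf x-\mathbf x^*$, and let $\mathbf b^*$ be the bids (5) evaluated at $\mathbf x^*$. The gradient at the optimum lies in the range of $\mathbf A^\top$, so $\mathbf H_\ell\mathbf b^*=\mathbf H_\ell(\mathbf x^*-\mathbf x^\circ)$. By **a.2**, $\mathbf x^*-\mathbf x^\circ$ is fixed by $\boldsymbol\Pi$. Hence

$$\mathbf e(t)=\sum_\ell\mathbf H_\ell(\mathbf b-\mathbf b^*)(t-\rho_\ell)+\boldsymbol\eta(t).$$

By **a.1**, $|b_j-b_j^*|\le(1-1/\kappa)|e_j|$. Therefore $\|\mathbf e\|_T\le\gamma(1-1/\kappa)\|\mathbf e\|_T+\|\boldsymbol\eta\|_T$. Since $\mathbf A\mathbf e(t)=\mathbf 0$, the first-order term of the utility loss vanishes, and the loss in slot $t$ is at most $\kappa\|\mathbf e(t)\|^2/2$. ∎

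### B. The Multi-Layer Algorithm

Call a hierarchy *dyadic* if every cluster of $\mathcal P_\ell$ has diameter at most $2^\ell$. Place the coordinator of each cluster at any of its members.

**Algorithm 1**

- *At user $j$:* Use $x_j(t)=x_j^\circ+\mathbf a_j^\top\mathbf p_{\{j\}}(t)$, and send $\mathbf y_{\{j\}}(t)=\mathbf a_jb_j(t)$ to the parent.
- *At the coordinator of $S\in\mathcal P_\ell$, $\ell\ge1$:*
  1. Add the reports of the children to obtain $\mathbf y_S(t)$, and send it to the parent, if there is one.
  2. With $\rho_\ell=2^{\ell+2}$, and with $\mathbf p_S=\mathbf 0$ in the top layer, send each child $S'$ the vector
  $$\mathbf p_{S'}(t)=\mathbf p_S(t)+\mathbf G_{S'}^+\mathbf y_{S'}(t-\rho_\ell)-\mathbf G_S^+\mathbf y_S(t-\rho_\ell).$$

By induction, a layer-$\ell$ coordinator has the reports for slot $t$ by time $t+2^{\ell+1}$. It can therefore send $\mathbf p_{S'}(t)$ at time $t-2^{\ell+1}$, and this arrives by time $t-2^\ell$, when the child needs it. Each tree edge carries one $m$-vector per slot in each direction. Cluster $S$ consumes $\sum_{j\in S}\mathbf a_jx_j^\circ+\mathbf G_S\mathbf p_S(t)$, which plays the role of the quota in [1].

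**Theorem 1:** Under **a.1**–**a.3**, Algorithm 1 on a dyadic hierarchy is a layered protocol, and

$$\mathrm{Reg}\le4\kappa^3\sigma^2\sum_{\ell=0}^{L}2^\ell\chi(\mathcal P_\ell). \tag{8}$$

*Proof:* For $S=\mathcal P_\ell(j)$, we have $(\boldsymbol\Pi_{\mathcal P_\ell}\mathbf b)_j=b_j-\mathbf a_j^\top\mathbf G_S^+\mathbf y_S$. Also $\boldsymbol\Pi_{\mathcal P_0}=\mathbf 0$. Thus the algorithm is (6) with $\mathbf H_\ell=\boldsymbol\Pi_{\mathcal P_\ell}-\boldsymbol\Pi_{\mathcal P_{\ell-1}}$. An entry $(\mathbf H_\ell)_{ij}$ is nonzero only if $d_{\mathcal H}(i,j)\le2^\ell$, so the protocol is layered.

Since the partitions are nested, the $\mathbf H_\ell$ are mutually orthogonal projectors, of ranks $\chi(\mathcal P_{\ell-1})-\chi(\mathcal P_\ell)$. By **a.3**,

$$\mathbb E\|\boldsymbol\eta(t)\|^2\le\sigma^2\sum_{\ell\ge1}2^{\ell+2}\chi(\mathcal P_{\ell-1}).$$

Lemma 1 with $\gamma=1$ gives (8). ∎

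## IV. Optimality Bounds for Dynamic Allocation

### A. A Limit for All Protocols

Let $\xi_j(t)$ be independent uniform signs, and let $\boldsymbol\zeta(t)=\sigma\sum_{t'=1}^t\boldsymbol\xi(t')$. Consider the utilities

$$U_j(x,t)=\lambda^\circ(\mathbf 1^\top\mathbf a_j)\,x-\tfrac12\big(x-x_j^\circ-\zeta_j(t)\big)^2. \tag{9}$$

**Theorem 2:** For a sufficiently large base price $\lambda^\circ$, the utilities (9) satisfy **a.1**–**a.3**. The least regret of a protocol for $d$ in this environment, even one designed for it, is

$$\frac{\sigma^2}2\sum_{\tau=0}^{T-1}\Big(1-\frac\tau T\Big)Q(\tau)\ \ge\ \frac{\sigma^2}4\Phi(d). \tag{10}$$

*Proof:* The pair

$$\mathbf x^*(t)=\mathbf x^\circ+\boldsymbol\Pi\boldsymbol\zeta(t),\qquad \boldsymbol\lambda^*(t)=\lambda^\circ\mathbf 1+\mathbf G_V^{-1}\mathbf A\boldsymbol\zeta(t)$$

satisfies the optimality conditions of (1) once $\lambda^\circ$ is large enough that $\boldsymbol\lambda^*(t)\ge\mathbf 0$ for all $t\le T$. This gives **a.1**–**a.3**. The loss of an allocation $\mathbf x$ is

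$$\tfrac12\|\mathbf x-\mathbf x^*\|^2+\boldsymbol\lambda^{*\top}(\mathbf c-\mathbf A\mathbf x). \tag{11}$$

Let $\mathbf Y_\tau$ be the matrix whose $j$th column is the $j$th column of $\boldsymbol\Pi_{B(j,\tau)}$. The matrix $\boldsymbol\Pi-\boldsymbol\Pi_{B(j,\tau)}$ is an orthogonal projector with $j$th diagonal entry $q_j(B(j,\tau))$, so

$$\|\mathbf Y_\tau-\boldsymbol\Pi\|_F^2=Q(\tau). \tag{12}$$

Therefore $\mathbf x^\sharp(t)=\mathbf x^\circ+\sigma\sum_{\tau<t}\mathbf Y_\tau\boldsymbol\xi(t-\tau)$ is a protocol with $\mathbf A\mathbf x^\sharp=\mathbf c$ and expected loss $\frac{\sigma^2}2\sum_{\tau<t}Q(\tau)$ in slot $t$.

Now take any protocol $\mathbf x$ of finite regret, and fix $t$. Users outside $B(j,\tau)$ act independently of $\xi_j(t-\tau)$. Hence the vector

$$\mathbf g_{j\tau}=\mathbb E[(\mathbf x(t)-\mathbf x^\sharp(t))\,\xi_j(t-\tau)]$$

is supported on $B(j,\tau)$. On vectors with this support, the linear functional $\mathbf g\mapsto((\boldsymbol\Pi_{B(j,\tau)}-\boldsymbol\Pi)\mathbf g)_j$ vanishes whenever $\mathbf A\mathbf g=\mathbf 0$. It therefore equals $\boldsymbol\mu_{j\tau}^\top\mathbf A\mathbf g$ for some $\boldsymbol\mu_{j\tau}$ depending only on the network. With $\boldsymbol\mu=\sigma\sum_{j,\tau<t}\xi_j(t-\tau)\boldsymbol\mu_{j\tau}$, we obtain

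$$\mathbb E\langle\mathbf x^\sharp-\mathbf x^*,\mathbf x-\mathbf x^\sharp\rangle=\sigma\sum_{j,\tau<t}\boldsymbol\mu_{j\tau}^\top\mathbf A\mathbf g_{j\tau}=-\mathbb E[\boldsymbol\mu^\top(\mathbf c-\mathbf A\mathbf x)].$$

By (11), the expected loss of $\mathbf x$ is at least that of $\mathbf x^\sharp$ plus $\mathbb E[(\boldsymbol\lambda^*-\boldsymbol\mu)^\top(\mathbf c-\mathbf A\mathbf x)]$. The vector $\boldsymbol\mu$ is bounded independently of $\lambda^\circ$ and of the protocol, so this term is nonnegative for large $\lambda^\circ$. Averaging over $t$ gives the formula. The inequality in (10) holds because $Q(\tau)=0$ for $\tau\ge T/2$. ∎

The theorem also applies to $d_{\mathcal H}$. The $d_{\mathcal H}$-balls of radius $\tau$ form a partition $\mathcal B_\tau$ into sets of $d$-diameter at most $\tau$. By (3),

$$\mathrm{Reg}^{\rm lay}\ge\frac{\sigma^2}4\min_{\mathcal H}\sum_{\tau\ge0}\chi(\mathcal B_\tau). \tag{13}$$

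### B. Choosing the Hierarchy

**Theorem 3:** For every $\mathbf A$ and $d$ as in Sec. II, there is a dyadic hierarchy with $L=\max\{1,\lceil\log_2\operatorname{diam}V\rceil\}$ such that

$$\sum_{\ell=0}^L2^\ell\chi(\mathcal P_\ell)\le C\Lambda\,\Phi(d). \tag{14}$$

We build the hierarchy upward, in blocks of $O(\Lambda)$ layers. Within a block, regions containing few clusters are cut by random partitions. Regions containing many clusters are merged greedily, which is cheap because no cluster has rank above $m$. The difficulty is that each block inherits the boundaries of the previous one, so the losses could multiply. We prevent this with a bounded potential, a variant of the log-determinant potential used for online leverage scores [19].

**Lemma 2:** There is a set function $\varphi$ with $0\le\varphi\le F:=2m^2\ln(emN)$ such that, for $S\subseteq S'\subseteq V$,

$$0\le\sum_{j\in S}\big(\omega_j(S)-\omega_j(S')\big)\le\varphi(S')-\varphi(S). \tag{15}$$

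*Proof:* Let $\pi(S)$ be the product of the nonzero eigenvalues of $\mathbf G_S$, with $\pi(\emptyset)=1$. It is positive and is a sum of principal minors of an integer matrix. Each eigenvalue is at most $\operatorname{tr}\mathbf G_S\le mN$. Hence $1\le\pi(S)\le(mN)^m$. Set

$$\varphi(S)=\ln\pi(S)+m\ln(emN)\operatorname{rk}S.$$

If $\operatorname{rk}S'>\operatorname{rk}S$, then $\varphi(S')-\varphi(S)\ge m$, while the sum in (15) is at most $m$. Otherwise the two Gram matrices have the same range. Let $\mu_i>0$ be the eigenvalues of $\mathbf G_{S'}^+\mathbf G_S$ on that range. The sum in (15) equals $\sum_i(1-\mu_i)\le-\sum_i\ln\mu_i=\varphi(S')-\varphi(S)$. ∎

Let $n$ be the least positive integer such that

$$\varepsilon:=76\,nF\,2^{-n}\le2^{-14}/m. \tag{16}$$

Then $n\le C\Lambda$, $n\ge2$, and $2^n\ge2m$. The next lemma constructs one block.

**Lemma 3:** Let $D\ge1$, and let $\mathcal A_0$ be a partition into sets of diameter at most $D$. Put $I=\int_D^{4^nD}Q(\tau)\,d\tau$. There are an integer $K\in(n,2n]$ and successively coarser partitions $\mathcal A_0,\mathcal A_1,\dots,\mathcal A_K$ such that the clusters of $\mathcal A_k$ have diameter at most $2^{k+7}D$, and

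$$\sum_{k=0}^K2^kD\,\chi(\mathcal A_k)\le Cn\big(D\chi(\mathcal A_0)+I\big), \tag{17}$$

$$2^{K+7}D\,\chi(\mathcal A_K)\le\tfrac12D\chi(\mathcal A_0)+CI. \tag{18}$$

*Proof:* See the Appendix. ∎

*Proof of Theorem 3:* Start with the singletons and $D_0=1$. Apply Lemma 3 repeatedly, using the last partition of block $i$ as the first of block $i+1$, with $D_{i+1}=2^{K_i+7}D_i$. Write $\mathcal A^{(i)}_k$ and $I_i$ for the objects of block $i$, and let $u_i=D_i\chi(\mathcal A_0^{(i)})$.

Since $D_{i+2}\ge4^nD_i$, we have $\sum_iI_i\le2\Phi(d)$. Moreover, $u_0=N-m=Q(0)\le\Phi(d)$, and $u_{i+1}\le u_i/2+CI_i$ by (18). Hence $\sum_iu_i\le C\Phi(d)$.

Every power of two has the form $2^\ell=2^kD_i$ with $0\le k<K_i+7$. Set $\mathcal P_\ell=\mathcal A^{(i)}_{\max\{k-7,0\}}$ for $\ell<L$, and $\mathcal P_L=\{V\}$. This hierarchy is dyadic. By (17), the left side of (14) is at most $Cn\sum_i(u_i+I_i)\le C\Lambda\Phi(d)$. ∎

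The proof is constructive. One random trial of a block succeeds with probability at least $1/4$, and (17)–(18) can be checked by linear algebra. Only $\mathbf A$ and $d$ are needed.

### C. The Price of Layering

**Theorem 4:** In the model of Sec. II, under **a.1**–**a.3**, the following hold.

**a)** For every network, Algorithm 1 on the hierarchy of Theorem 3 has regret at most $C\kappa^3\Lambda\,\mathrm{Reg}^*$ in every environment. In particular,
$$\mathrm{PoL}\le C\kappa^3\big(\ln(2m)+\ln\ln(4N)\big).$$

**b)** For all $N>m\ge1$, there is a network with at most $N$ users and at most $m$ links for which
$$\mathrm{PoL}\ge\frac{\ln(2m)+\ln\ln(4N)}{C\kappa^3}.$$

*Proof:* Theorems 1 and 3 bound the regret by $C\kappa^3\sigma^2\Lambda\Phi(d)$, and Theorem 2 gives $\mathrm{Reg}^*\ge\sigma^2\Phi(d)/4$. This proves a). Part b) is proved in Sec. V. ∎

## V. Extremal Examples

Both examples place $N'$ users at $h\ge2$ sites on a line. Distinct users at the same site are at distance $1$. Users at sites $i\ne i'$ are at distance $N'|i-i'|$. We verify three properties.

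- **p.1)** The partition $\mathcal S$ into sites has $\chi(\mathcal S)=h-1$.
- **p.2)** $Q(N')\le2/h^2$.
- **p.3)** If each cluster of $\mathcal P$ lies within $k$ consecutive sites, then $\chi(\mathcal P)\ge h/(k+1)-1$.

### A. Example 1: One Resource and Growing Populations

Let there be one link, and let site $i$ have $h^{3i}$ users, so that $N'\le2h^{3h}$. Here $\omega_j(S)=1/|S|$ and $\chi(\mathcal P)=|\mathcal P|-1$, which gives **p.1** and **p.3**. In $\sum_j\omega_j(B(j,N'))$, each site $i<h$ contributes at most $h^{-3}$, and the last site contributes at most $1$. This gives **p.2**.

### B. Example 2: A Line of Links

Let there be $h$ links. Site $i$ has $h^3$ users of link $i$ alone and, if $i<h$, one user of links $i$ and $i+1$. Thus $N'\le2h^4$. The sites have ranks $2,\dots,2,1$, which gives **p.1**. By (2), the leverage score in $B(j,N')$ is at most $h^{-3}$ for a one-link user and at most $2h^{-3}$ for a two-link user. This gives **p.2**.

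For **p.3**, associate with each cluster the graph whose vertices are the links it uses and whose edges are its two-link users. The components are paths with at most $k+1$ vertices. Call a component *anchored* if the cluster contains a one-link user of one of its links. A component with $e$ edges contributes rank $e+1$ if it is anchored, and rank $e$ otherwise. There are $h-1$ edges in total, so $\chi(\mathcal P)+1$ is the number of anchored components. These components cover all $h$ links, which gives **p.3**.

### C. Proof of Theorem 4.b

For $(k-1)N'\le\tau<kN'$, a set of diameter at most $\tau$ lies within $k$ consecutive sites. By (13) and **p.3**,

$$\mathrm{Reg}^{\rm lay}\ge\frac{\sigma^2N'}4\sum_{k=1}^{h-1}\Big(\frac h{k+1}-1\Big)\ge\frac{\sigma^2N'h}4(\ln h-2). \tag{19}$$

Suppose that $h\ge16\kappa$. We give a protocol that uses overlapping neighborhoods. Let $\mathbf Y=\mathbf Y_{N'}$ be as in (12), and let $\boldsymbol\Xi=\mathbf Y\mathbf Y^\top-\boldsymbol\Pi$. By **p.2**,

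$$\|\boldsymbol\Xi\|_F\le2\sqrt{Q(N')}+Q(N')\le4/h.$$

Use (6) with the matrices $\boldsymbol\Pi_{\mathcal S}$, $\mathbf Y\mathbf Y^\top-\boldsymbol\Pi_{\mathcal S}$, and $-\boldsymbol\Xi$, and with the respective delays $1$, $2N'$, and $hN'$. The conditions on (6) hold because $\mathbf A\mathbf Y=\mathbf 0$, and each matrix connects only users within its delay.

The associated operator maps $\mathbf v$ to

$$\boldsymbol\Pi_{\mathcal S}\mathbf v(t-1)+(\boldsymbol\Pi-\boldsymbol\Pi_{\mathcal S})\mathbf v(t-2N')+\boldsymbol\Xi\big(\mathbf v(t-2N')-\mathbf v(t-hN')\big).$$

Its gain is at most $\gamma=1+8/h\le1+1/(2\kappa)$, so $1-\gamma(1-1/\kappa)\ge1/(2\kappa)$. By **a.3** and **p.1**,

$$\big(\mathbb E\|\boldsymbol\eta(t)\|^2\big)^{1/2}\le\sigma\Big(\sqrt{N'}+\sqrt{2N'h}+\tfrac4h\sqrt{N'h}\Big)\le2\sigma\sqrt{N'h}.$$

Lemma 1 now gives $\mathrm{Reg}^*\le8\kappa^3\sigma^2N'h$. Together with (19),

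$$\mathrm{PoL}\ge\max\Big\{1,\frac{\ln h-2}{32\kappa^3}\Big\}. \tag{20}$$

This also holds for $h<16\kappa$, since the maximum is then $1$.

In Example 1, take the largest $h$ with $2h^{3h}\le N$. Then $\ln h\ge\frac12\ln\ln(4N)-C$. In Example 2, take $h=\min\{m,\lfloor(N/2)^{1/4}\rfloor\}$. Then $\ln h\ge\frac14\ln m-C$. The better example has $\ln h\ge\Lambda/8-C$, and (20) proves the claim. If neither choice has $h\ge2$, then $\Lambda\le C$, and $\mathrm{PoL}\ge1$ suffices. ∎

## VI. Conclusion

For utilities of bounded curvature ratio, saturated links, and diffusive drift of the optimum, the worst-case price of layering is $\Theta(\log m+\log\log N)$. One hierarchy, computed from the routes and delays alone, attains the upper bound in all such environments with a single-loop algorithm. For the single resource of [1], giving up the tree in favor of arbitrary meshed coordination can therefore improve the worst-case regret by at most a doubly logarithmic factor in this model.

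Several questions remain. We have not treated individual rate limits or changing sets of bottlenecks, and we have not optimized the dependence on $\kappa$. Assumption **a.3** uses one volatility bound for all directions, and the price may differ when the users have known and very unequal volatilities. Finally, our lower bound concerns layered protocols as defined in Sec. II. It would be interesting to know the price for the larger class of protocols that pass messages along a spanning tree without synchronizing clusters.

## Appendix: Proof of Lemma 3

### A. Preliminaries

Write $\chi_0=\chi(\mathcal A_0)$, and call the clusters of $\mathcal A_0$ *atoms*. Choose a representative in each atom, and let $\hat d(i,j)$ be the distance between the representatives of $i$ and $j$. This is a pseudometric with $|\hat d-d|\le2D$. Its closed balls $\hat B(j,s)$ are unions of atoms. Distances below refer to $\hat d$ unless stated otherwise. Set

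$$\Delta_k=2^kD,\qquad M=16^n,\qquad \delta=4D,\qquad f_j(s)=q_j(\hat B(j,s)).$$

The functions $f_j$ are nonincreasing and right-continuous. They satisfy $\sum_jf_j(s)\le\chi_0$ for $s\ge0$, and $\sum_jf_j(s)\le Q(s-2D)$ for $s\ge2D$. Consequently,

$$\sum_j\int_0^{\Delta_{2n}}f_j(s)\,ds\le W:=3D\chi_0+I, \tag{21}$$

$$\sum_j\int_0^{\Delta_{2n}}\min\{f_j(\delta),f_j(s)\}\,ds\le4D\,Q(2D)+I\le5I. \tag{22}$$

We also need the following fact. Let $S\ni j$ be a random set, let $\mathcal E$ be an event, and let $\alpha\ge1$. Suppose that $\Pr(\mathcal E,\ \hat B(j,s)\not\subseteq S)\le\alpha s/\Delta$ for $0\le s\le\Delta$. Then, for every $a\in[0,\infty]$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\min\{a,q_j(S)\}\big]\le\frac\alpha\Delta\int_0^\Delta\min\{a,f_j(s)\}\,ds. \tag{23}$$

To see this, let $s(u)$ be the length of $\{s\in[0,\Delta]:f_j(s)>u\}$. If $s(u)<\Delta$, then $f_j(s(u))\le u$, so $q_j(S)>u$ forces $\hat B(j,s(u))\not\subseteq S$. Hence $\Pr(\mathcal E,\ q_j(S)>u)\le\alpha s(u)/\Delta$. This bound is trivial if $s(u)=\Delta$. Integrating over $0\le u<a$ gives (23).

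Finally, let $\nu(S)$ count the atoms in $S$. Define $r(j)=\min\{s:\nu(\hat B(j,s))\ge M\}$, with $r\equiv\infty$ if $\nu(V)<M$. Then $r(i)\le r(j)+\hat d(i,j)$ for all $i,j$.

### B. The Random Partitions

For each level $k=1,\dots,2n$, independently, do the following with $\Delta=\Delta_k$.

Fix a maximal set $\mathcal Z_k$ of users at pairwise distances greater than $\Delta$. Assign each atom to a nearest member of $\mathcal Z_k$, which is within distance $\Delta$. Let $w_z\ge1$ be the number of atoms assigned to $z$. Draw independently

- $R$ uniformly from $[3\Delta,4\Delta]$,
- $\theta$ uniformly from $[8\Delta,9\Delta]$,
- an exponential variable $E_z$ of rate $w_z$ for each $z\in\mathcal Z_k$.

With $\beta=3\ln M/\Delta$, define

$$\psi(u)=\begin{cases}1,&u\le0,\\ e^{-\beta u},&0<u\le2\Delta,\\0,&u>2\Delta.\end{cases}$$

User $j$ *chooses* the $z$ that minimizes the score $E_z/\psi(\hat d(j,z)-R)$. Almost surely the minimizer is unique, and it lies within $6\Delta$ of $j$. This rule combines the random radius of [15], [16] with exponential competition in the spirit of [20].

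Call $j$ *dense* at level $k$ if $r(j)\le\theta$, and *sparse* otherwise. The *label* of a sparse user is its choice, and all dense users share one additional label. Labels are constant on atoms. A user that is dense at one level is dense at all higher levels.

Draw $K$ uniformly from $\{n+1,\dots,2n\}$, independently of everything else. We define $\mathcal A_k$ for $k=1,\dots,K$, together with a *hub* in each cluster. The hubs of the atoms are their representatives.

*Sparse clusters.* Users that are sparse at level $k$ are grouped by their labels at all levels $k,\dots,K$. Any member serves as the hub.

*Dense clusters.* The users that are dense at level $k$ form a union of clusters of $\mathcal A_{k-1}$. Among the hubs of these clusters, select a maximal set at pairwise distances greater than $18\Delta_k$. Attach each of these clusters to a selected hub nearest to its own hub.

The partitions are nested. By induction, every user is within $36\Delta_k$ of its hub in $\mathcal A_k$: the bound is $12\Delta_k$ for sparse clusters and $18\Delta_k+36\Delta_{k-1}$ for dense ones. The $d$-diameters are thus at most $72\Delta_k+2D\le2^7\Delta_k$, as required.

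The balls of radius $9\Delta_k$ around the selected hubs are disjoint, and each contains at least $M$ atoms. Hence there are at most $\nu(V)/M$ dense clusters. Each atom has rank at least one, so $\nu(V)\le\chi_0+m$. If a dense cluster exists, then $\nu(V)\ge M\ge2m$, and therefore $\nu(V)\le2\chi_0$. The dense clusters thus have total rank at most $2m\chi_0/M\le8^{-n}\chi_0$. Since $\sum_j\omega_j(V)=m$, it follows that

$$\chi(\mathcal A_k)\le\sum_{j\text{ sparse at level }k}q_j(\mathcal A_k(j))+8^{-n}\chi_0. \tag{24}$$

### C. The Cost of All Levels

This part adapts the estimates of [16], [17]. Fix a user $j$, a level $k$, and $0\le s\le\Delta=\Delta_k$. Let

$$\Omega(\rho)=\sum_zw_z\,\psi(\hat d(j,z)-\rho),$$

which is nondecreasing in $\rho$. All users in $\hat B(j,s)$ choose $z$ if

$$\frac{E_z}{\psi(\hat d(j,z)+s-R)}<\frac{E_{z'}}{\psi(\hat d(j,z')-s-R)}\quad\text{for all }z'\ne z.$$

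Given $R$, this event has probability at least $w_z\psi(\hat d(j,z)+s-R)/\Omega(R+s)$. The events for different $z$ are disjoint. The choices in the ball therefore differ with conditional probability at most

$$1-\frac{\Omega(R-s)}{\Omega(R+s)}\le\ln\Omega(R+s)-\ln\Omega(R-s).$$

The average over $R$ is at most $(2s/\Delta)\ln(\Omega(5\Delta)/\Omega(2\Delta))$. By the definition of the weights,

$$\Omega(2\Delta)\ge\nu(\hat B(j,\Delta)),\qquad \Omega(5\Delta)\le\nu(\hat B(j,8\Delta)).$$

The ball contains both dense and sparse users with probability at most $2s/\Delta$. It can be entirely sparse only if $\nu(\hat B(j,8\Delta))<M$. Put

$$v_k(j)=\ln\min\{M,\nu(\hat B(j,\Delta_k))\},\qquad \alpha_k(j)=2+2\big(v_{k+3}(j)-v_k(j)\big).$$

We have shown that

$$\Pr\big(\text{the level-}k\text{ labels differ on }\hat B(j,s)\big)\le\alpha_k(j)\,s/\Delta_k. \tag{25}$$

Since $0\le v_k(j)\le\ln M\le3n$, telescoping gives

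$$\sum_{k=1}^{2n}\alpha_k(j)\le4n+6\ln M\le22n. \tag{26}$$

If $j$ is sparse at level $k$ and $\hat B(j,s)\not\subseteq\mathcal A_k(j)$, then the labels differ on this ball at some level $k'\ge k$. Given $K\ge k$, we may thus apply (23) with $a=\infty$ and

$$\alpha=\sum_{k'=k}^{2n}2^{k-k'}\alpha_{k'}(j).$$

By (26), these coefficients sum over $k$ to at most $44n$. Using (21), we obtain

$$X_0:=\sum_{k=1}^K\Delta_k\sum_{j\text{ sparse at level }k}q_j(\mathcal A_k(j)),\qquad \mathbb EX_0\le44nW. \tag{27}$$

### D. The Cost of the Last Level

For (18), we must show that little of the inherited cost $D\chi_0$ reaches level $K$. We enlarge each cluster slightly, so that it contains the $\delta$-neighborhoods of nearly all its members. We then use Lemma 2 to show that the enlargement makes almost no difference.

Condition on $K$, and let $\Delta=\Delta_K\ge\delta$. All random variables now refer to level $K$. The sparse clusters are the nonempty sets among

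$$S_z=\{j:\ r(j)>\theta,\ j\text{ chooses }z\},\qquad z\in\mathcal Z_K.$$

Define $S_z^+\supseteq S_z$ by the same rule, after replacing $\theta$ by $\theta-\delta$ and the single variable $E_z$ by $e^{-2\beta\delta}E_z$. By (24) and Lemma 2,

$$\chi(\mathcal A_K)\le X_1+X_2+8^{-n}\chi_0, \tag{28}$$

where

$$X_1=\sum_z\sum_{j\in S_z}q_j(S_z^+),\qquad X_2=\sum_z\big(\varphi(S_z^+)-\varphi(S_z)\big)\ge0.$$

*1) Bound on $X_1$:* Call a user *stray* if its choice is farther away than $R+\Delta$. We claim that if $j\in S_z$ and $\hat B(j,\delta)$ contains no stray user, then $\hat B(j,\delta)\subseteq S_z^+$.

Let $i\in\hat B(j,\delta)$. Then $r(i)>\theta-\delta$. If $i$ chooses $z$, it still does so after the replacement. Suppose that it chooses $z'\ne z$. The four distances from $i,j$ to $z,z'$ are at most $R+2\Delta$, and $\ln\psi$ is $\beta$-Lipschitz on $(-\infty,2\Delta]$. Hence

$$\frac{e^{-2\beta\delta}E_z}{\psi(\hat d(i,z)-R)}\le\frac{e^{-\beta\delta}E_z}{\psi(\hat d(j,z)-R)}<\frac{e^{-\beta\delta}E_{z'}}{\psi(\hat d(j,z')-R)}\le\frac{E_{z'}}{\psi(\hat d(i,z')-R)}.$$

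The last term is the least original score at $i$. So $i$ chooses $z$ after the replacement, which proves the claim.

Only users with $r(j)>8\Delta$ can be sparse. Take such a $j$, and let $i\in\hat B(j,\delta)$. Every atom assigned to a possible choice of $i$ lies in $\hat B(j,8\Delta)$, so these choices have total weight less than $M$. Given $R$, user $i$ chooses $z$ with probability proportional to $w_z\psi(\hat d(i,z)-R)$. The normalizing sum is at least $1$, and $\psi\le M^{-3}$ for choices farther than $R+\Delta$. Thus $i$ is stray with probability at most $M^{-2}$. A union bound over fewer than $M$ atoms shows that $\hat B(j,\delta)$ contains a stray user with probability at most $1/M$.

In that case we use $q_j(S_z^+)\le f_j(0)$. Otherwise, the claim gives $q_j(S_z^+)\le\min\{f_j(\delta),q_j(S_z)\}$. By (23) and (25),

$$\mathbb E[\Delta X_1\mid K]\le\sum_j\alpha_K(j)\int_0^{\Delta_{2n}}\min\{f_j(\delta),f_j(s)\}\,ds+\frac{\Delta_{2n}\chi_0}M.$$

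By (26), the mean of $\alpha_K(j)$ over $K$ is at most $22$. With (22), this yields

$$\mathbb E[\Delta_KX_1]\le110\,I+4^{-n}D\chi_0. \tag{29}$$

*2) Bound on $X_2$:* The laws of $(E_z,\theta)$ and $(e^{-2\beta\delta}E_z,\theta-\delta)$ are at total variation distance at most

$$2\beta\delta+\delta/\Delta=(6\ln M+1)\,4D/\Delta\le76\,n\,2^{-n}.$$

The sets $S_z$ and $S_z^+$ are the same function of these respective pairs and of the remaining independent variables. Since $0\le\varphi\le F$, definition (16) gives $\mathbb E[X_2\mid K]\le\varepsilon|\mathcal Z_K|$.

For $0\le s\le\Delta/2$, the balls $\hat B(z,s)$ with $z\in\mathcal Z_K$ are disjoint. Hence

$$|\mathcal Z_K|\le\sum_z\operatorname{rk}\hat B(z,s)\le m+\sum_z\sum_{j\in\hat B(z,s)}f_j\big(s-\hat d(j,z)\big).$$

Averaging over $s$ and using (21) gives $|\mathcal Z_K|\le m+2W/\Delta$. Therefore

$$\mathbb E[X_2\mid K]\le\varepsilon\,(m+2W/\Delta_K). \tag{30}$$

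### E. Selecting an Outcome

Apply Markov's inequality to (27), (29), and (30). With probability at least $1/4$, all three of the following hold:

$$X_0\le176\,nW,\qquad \Delta_KX_1\le440\,I+4\cdot4^{-n}D\chi_0,\qquad X_2\le4\varepsilon m+\frac{8\varepsilon W}{\Delta_K}.$$

Fix such an outcome. The first inequality and (24) give (17).

Since $4\varepsilon m\le1/2$, inequality (28) gives

$$\chi(\mathcal A_K)\le\tfrac12+X_1+8\varepsilon W/\Delta_K+8^{-n}\chi_0.$$

The left side is a nonnegative integer. We may therefore drop the term $1/2$ at the cost of doubling the other terms. Multiplying by $\Delta_K\le4^nD$ and using $2^{-n}\le\varepsilon$, we get

$$\begin{aligned}\Delta_K\chi(\mathcal A_K)&\le880\,I+8\cdot4^{-n}D\chi_0+16\varepsilon(3D\chi_0+I)+2\cdot2^{-n}D\chi_0\\&\le881\,I+58\,\varepsilon D\chi_0.\end{aligned}$$

By (16), $2^7\cdot58\,\varepsilon<1/2$. This proves (18). ∎
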